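\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Weighted Markov-Dubins Problem in Space and a\\ Two-Period Bound for Twisted Optimal Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies least-cost paths of bounded curvature between two positions and headings in $\R^n$. When the cost is the length plus a positive multiple of the total turning, five segments are known to suffice in the plane. It is shown that five segments suffice in every dimension, whether the length is free or prescribed: some optimal path has at most two straight segments and at most three circular or helicoidal turns. For $n\ge3$, free length, and every positive weight, all five segments are needed on an open set of configurations, and a $CSC$ path is never optimal between non-coplanar configurations. A second result covers every cost $\int f(\kappa)\,dt$ with $f$ continuous and nondecreasing, provided $f(0)>0$ if the length is free, and $f(k)>f(0)$ for $k>0$ if it is prescribed. An optimal path that is twisted, meaning that it contains a nowhere planar arc, is either at most one turn of a circular helix or at most two periods of a curve with periodic curvature and torsion. The constant two cannot be lowered for this class of costs. The proof applies a winding number argument to equal-cost rearrangements of the path, and needs neither smoothness nor convexity of $f$.
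\end{abstract}

\section{Introduction}

A fixed-wing aircraft is commonly modeled as a point that moves at unit speed along a path of bounded curvature. In the plane, a shortest such path between two configurations is of type $CSC$ or $CCC$, possibly degenerate \cite{Dubins}, where $C$ is a circular arc of minimum radius and $S$ is a straight segment. Kumar, Darbha, Manyam, and Casbeer \cite{KDMC} added a penalty on turning, to account for effects such as lost altitude. Using Pontryagin's principle (PMP) \cite{PMP} and phase portraits, as in \cite{Kaya}, they reduced this weighted problem to a list of planar paths with at most five segments.

In space, Sussmann \cite{Sussmann} proved that a shortest path is of type $CSC$ or $CCC$, or is a helicoidal arc, which has unit curvature and a torsion governed by a second-order equation. The same types reach the boundary of the reachable set \cite{Bae}, and spatial $CSC$ paths are widely used in planning \cite{Baez}. Enomoto, Itoh, and Sinclair \cite{EIS} treated the opposite extreme, in which total turning is minimized at a prescribed length with no curvature bound. Their minimizers are convex plane arcs or polygonal paths with at most three edges. The spatial problem with both a curvature bound and a turn penalty is not covered by these works.

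For other costs of curvature, the basic question is how long an extremal can stay optimal. Sachkov \cite{Sachkov} showed that a minimizing planar elastica spans at most one period of its heading, which is two periods of its unsigned curvature when it has inflections. Miura and Yoshizawa \cite{MY} extended this to planar functionals whose minimizers are $C^2$, and applied their method to certain spatial elasticae. The spatial case is much less understood \cite{MW}. The five-segment bound in \cite{KDMC} and the one-period bound in \cite{MY} both move or reverse a piece of the path between two points with \emph{equal headings}, and obtain an equal-cost path that cannot be extremal. Along a spatial extremal, the heading precesses about an axis and in general does not return after one or two periods.

The idea of an equal-cost competitor is retained here, but the competitor is found without a repeated heading. Pieces of the path are transferred from one period to the next. This preserves the cost, the length, the final heading, and the displacement along the axis. A winding number then shows that some transfer also preserves the displacement across the axis. The results are as follows.
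\begin{enumerate}
\item For the general costs described in Section~II, a twisted optimal path is at most one turn of a helix or at most two periods of its extremal (Theorem~\ref{thm:two}). The constant two is sharp for the quadratic cost with prescribed length (Proposition~\ref{prop:sharp}).
\item For the weighted cost, five segments suffice in every dimension, with free or prescribed length (Theorem~\ref{thm:five}). The same paths attain every optimal trade-off between length and total turning (Corollary~\ref{cor:pareto}).
\item For the weighted cost with free length and $n\ge3$, an optimal path between non-coplanar configurations contains no circular arc (Corollary~\ref{cor:nocsc}), and five segments are needed on an open set of configurations (Proposition~\ref{prop:uturn}).
\end{enumerate}

Section~II states the problem. Section~III derives the extremals, the two-period bound, and the candidate paths. Section~IV shows that the bounds cannot be lowered, and Section~V concludes.

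\section{Problem Formulation}

Let $n\ge2$, and let the minimum turning radius be one. An \emph{admissible path} is a map $\gamma:[0,t_f]\to\R^n$ whose heading $T=\dot\gamma$ is Lipschitz and satisfies
\begin{gather}
|T|=1,\qquad \kappa:=|\dot T|\le1,\\
(\gamma,T)(0)=(x_i,T_i),\qquad (\gamma,T)(t_f)=(x_f,T_f).
\end{gather}
Given a continuous nondecreasing function $f:[0,1]\to\R$, the cost to be minimized is
\begin{equation}
J=\int_0^{t_f}f(\kappa(t))\,dt.
\end{equation}
Throughout, ``optimal'' means globally optimal for one of the following two problems.
\begin{itemize}
\item[(F)] The length $t_f$ is free, and $f(0)>0$.
\item[(P)] The length $t_f$ is prescribed, some admissible path has this length, and $f(k)>f(0)$ for $k>0$.
\end{itemize}
If $f$ is convex, an optimal path exists, by the Arzel\`a--Ascoli theorem and the weak lower semicontinuity of $J$. Convexity is not needed for the necessary conditions below.

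The \emph{weighted cost} is $f(k)=1+\mu k$ with $\mu>0$. Then $J=t_f+\mu\Theta$, where $\Theta=\int\kappa\,dt$ is the total turning. Left and right turns are not distinguished in space, so there is a single radius and a single weight.

A path is \emph{twisted} if it contains an arc no subarc of which lies in a plane. The two configurations are \emph{non-coplanar} if $T_i$, $T_f$, and $x_f-x_i$ are linearly independent. A straight segment of a path always means a maximal one.

\section{Characterization of the Optimal Paths}

A path that is a single straight segment needs no analysis, and is excluded in the lemmas of this section. For a multiplier $e\ge0$, define
\begin{equation}
F(w)=\max_{0\le k\le1}\big\{kw-e\,(f(k)-f(0))\big\},\quad w\ge0.
\end{equation}
The function $F$ is convex, nondecreasing, and unbounded, with $F(0)=0$. Let $m$ be its largest zero. The subgradients of $F$ vanish on $(0,m)$ and are positive on $(m,\infty)$.

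\begin{lemma}\label{lem:pmp}
For an optimal path, there exist $e\ge0$, $p\in\R^n$, $h\in\R$, and a Lipschitz field $W\perp T$, with $(p,W)\not\equiv0$, such that $z=p\cdot T$ and $w=|W|$ satisfy
\begin{equation}\label{eq:adj}
\dot W=-p+(z-\kappa w)T,\qquad z+F(w)=h.
\end{equation}
Almost everywhere on $\{w>0\}$,
\begin{equation}\label{eq:control}
\dot T=\kappa W/w,\qquad \kappa\in\partial F(w).
\end{equation}
In problem (F), $h=ef(0)$.
\end{lemma}
\begin{proof}
Write $\dot T=u-(u\cdot T)T$ with $|u|\le1$ and running cost $f(|u|)$. Since $f$ is nondecreasing, $u=\dot T$ is an optimal control. PMP on $\R^n\times S^{n-1}$ \cite{PMP,AS} gives adjoint variables $(e,p,W)\ne0$ for which
\[
\mathcal H=p\cdot T+W\cdot u-ef(|u|)
\]
is maximal in $u$ and constant in time. The constant is zero in (F). This gives \eqref{eq:control}, the second equation in \eqref{eq:adj}, and the value of $h$.

The vector $p$ is constant, and $W$ is the part normal to $T$ of a solution of $\dot q=-p+(q\cdot T)\dot T$. Hence $\dot W+p$ is parallel to $T$, and differentiating $W\cdot T=0$ gives the coefficient.

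If $(p,W)\equiv0$, then $e>0$ and $f(\kappa)=f(0)$ almost everywhere. In (F) this contradicts $\mathcal H=0$, and in (P) it makes the path straight.
\end{proof}

Put $\lambda=|p|$. From \eqref{eq:adj} and \eqref{eq:control},
\begin{equation}\label{eq:moment}
\frac{d}{dt}(T\wedge W)=p\wedge T.
\end{equation}
Therefore $T\wedge W-p\wedge\gamma$ and $p\wedge T\wedge W$ are constant. These conservation laws, and the axis associated with them below, are classical for smooth costs \cite{LS,CCG}; see also \cite{Sussmann}. The analysis divides according to whether
\[
c=|p\wedge T\wedge W|
\]
is zero or positive.

\subsection{Extremals for $c=0$}

\begin{lemma}\label{lem:flat}
If $c=0$, the path is planar, except possibly when $h=\lambda>0$ and $W$ vanishes somewhere. In that case it is planar on each component of $\{T\ne p/\lambda\}$. In particular, it is not twisted. Conversely, if the path is planar, then $p$ and $W$ are parallel to its plane.
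\end{lemma}
\begin{proof}
Let $M=T\wedge W$ and $K=p\wedge T$. Where $M\ne0$, the vector $p$ lies in the plane of $M$. Then $\dot M=K$ is a locally bounded multiple of $M$, so this plane is locally constant.

Where $K\ne0$, we have $w>0$ almost everywhere, because $W=\dot W=0$ forces $p=zT$. Also $W$, and hence $\dot T$, lies in the plane of $K$. Then $\dot K$ is a locally bounded multiple of $K$, so this plane is locally constant too.

The two planes agree where both are defined. Hence the path is planar on any interval on which $M$ and $K$ have no common zero. If $p=0$, then $M$ is a nonzero constant. If $p\ne0$, a common zero gives $W=0$ and $z=h=\pm\lambda$. The value $h=-\lambda$ makes the path straight, since $z\le h$. This proves the first assertions.

For a planar path, the component of $W$ normal to the plane is affine in $t$ by \eqref{eq:adj}. It vanishes almost everywhere on $\{\kappa>0\}$, and so identically. Its derivative is the normal component of $-p$.
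\end{proof}

\subsection{Extremals for $c>0$}

Here $W$ never vanishes, and $T$ stays in the three-dimensional space determined by $p\wedge T\wedge W$. Orient this space so that $c=p\cdot(T\times W)$, and put $N=W/w$ and $B=T\times N$. Resolving \eqref{eq:adj} in this frame gives
\begin{gather}
p=zT-\dot wN+\frac cwB,\label{eq:p}\\
\dot T=\kappa N,\quad \dot N=-\kappa T+\tau B,\quad \tau=-\frac{c}{w^2}.\label{eq:frenet}
\end{gather}
Thus $\tau$ is the torsion wherever the path is curved. Taking the norm in \eqref{eq:p} gives the phase portrait of $w$, and differentiating $\dot w=-p\cdot N$ gives its acceleration:
\begin{gather}
\dot w^2+V(w)=\lambda^2,\quad V(w)=(h-F(w))^2+\frac{c^2}{w^2},\label{eq:phase}\\
\ddot w=G(w,\kappa):=\kappa\,(h-F(w))+\frac{c^2}{w^3}.\label{eq:acc}
\end{gather}

\begin{lemma}\label{lem:phase}
If $c>0$, one of the following holds.
\begin{enumerate}
\item The path is a circular helix, with $w$ constant and $z<0$.
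\item The function $w$ is the restriction of a periodic function with least period $P$. Its critical points, called \emph{vertices}, are $P/2$ apart, and it is even about each of them. Its maximum exceeds $m$, and $\kappa=F'(w)$ almost everywhere. At each vertex $\kappa$ has a limit, and $G\neq0$ for this limit.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $G(w,k)$ with $k\in\partial F(w)$. Where $F(w)\le h$, it is at least $c^2/w^3$. On the half-line where $F(w)>h$, the product $k(F(w)-h)$ is nondecreasing and unbounded, so $G$ decreases strictly to $-\infty$. Also $G>0$ for small $w$. Hence there is $w_*>0$ with $G>0$ for $w<w_*$ and $G<0$ for $w>w_*$, and $G$ is bounded away from zero on compact sets that omit $w_*$.

Since $V'=-2G$ almost everywhere, $V$ decreases strictly up to $w_*$ and increases strictly afterwards. It is unbounded at both ends. If $\lambda^2=V(w_*)$, then $w\equiv w_*$, and \eqref{eq:acc} gives $\kappa z=-c^2/w_*^3$. This is the first case.

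Otherwise $\{V\le\lambda^2\}=[w_-,w_+]$ with $w_-<w_*<w_+$. The derivative $\dot w$ vanishes only at $w_\pm$, and near these values $\ddot w$ has a fixed sign and is bounded away from zero. So $w$ travels back and forth without pausing, and each passage takes the finite time
\[
\frac P2=\int_{w_-}^{w_+}\frac{dw}{\sqrt{\lambda^2-V(w)}}.
\]
Since $G(w_+,k)<0$ for all $k\in\partial F(w_+)$, zero is not a subgradient at $w_+$, and so $w_+>m$. Finally, $F$ is differentiable off a countable set, and $F'$ has one-sided limits that belong to $\partial F$. This gives the statements about $\kappa$.
\end{proof}

In the second case the path is called \emph{periodic}. It has straight segments only if $w_-<m$. They are the components of $\{w\le m\}$, and they have a common length $\ell$ unless cut off by an end of the path. A path is said to have a \emph{kink} at $t$ if $\kappa>0$ almost everywhere near $t$ and the principal normal $\dot T/\kappa$ jumps at $t$.

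\begin{corollary}\label{cor:rigid}
For any choice of adjoint variables, an optimal path is twisted if and only if $c>0$. A twisted optimal path has the following properties.
\begin{enumerate}
\item[(a)] It has no kink.
\item[(b)] Its torsion has the same sign on all curved parts.
\item[(c)] No straight segment is longer than an interior one.
\end{enumerate}
\end{corollary}
\begin{proof}
If $c>0$, Lemma~\ref{lem:phase} gives an interval on which $\kappa>0$ and $\tau\ne0$, so the path is twisted. The converse is Lemma~\ref{lem:flat}. Properties (a) and (b) follow from the continuity of $N$ and from \eqref{eq:frenet}, and (c) was noted above.
\end{proof}

These properties do not mention the adjoint variables. They therefore apply to any twisted path of optimal cost built from a given one. The first such construction is the reversal used in \cite{MY}.

\begin{lemma}\label{lem:repeat}
Let a twisted optimal path satisfy $T(t_1)=T(t_2)$ without being straight on $[t_1,t_2]$. Then it is straight on $[0,t_1]$ and on $[t_2,t_f]$.
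\end{lemma}
\begin{proof}
Replace $T(t)$ by $T(t_1+t_2-t)$ on $[t_1,t_2]$. The end configurations, length, and cost are unchanged, while the torsion changes sign on $[t_1,t_2]$. A curved part outside this interval would contradict Corollary~\ref{cor:rigid}(b).
\end{proof}

\subsection{Length of an optimal path for $c>0$}

Consider a periodic path. Identify its ambient space with $\mathbb C\times\R$ so that $p=(0,\lambda)$ is vertical, and let the subscript $\perp$ denote the horizontal part. Write $T_\perp=|T_\perp|e^{i\psi}$, which is nonzero by \eqref{eq:p}. The vertical component of $T\times\dot T=\kappa B$ gives
\begin{equation}\label{eq:omega}
\omega:=\dot\psi=\frac{\kappa\lambda c}{w(\lambda^2-z^2)}\ge0.
\end{equation}
The functions $z$, $\kappa$, and $\omega$ are $P$-periodic and even about every vertex. Let $\Delta=\int_0^P\omega\,dt$ be the precession over one period.

A \emph{word} is a finite list of time intervals such that $z$ has the same value at the end of each interval and at the start of the next. It defines a path from $(x_i,T_i)$, provided its first interval starts at the initial value of $z$. The corresponding arcs are traversed in order, each rotated about the vertical so that the heading is continuous. Two facts will be used.
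\begin{itemize}
\item Suppose that a word covers almost every time, modulo $P$, as often as the original path does, and ends at the same value of $z$. Then the length and the integrals of $f(\kappa)$, $z$, and $\omega$ are unchanged. So the cost, the final height, and the final heading are unchanged. Only the horizontal part of the final position can be wrong.
\item Suppose that a word jumps from a time $t$ to its mirror image in a vertex, where $\dot w(t)\ne0$ and $w(t)>m$. Then its path has a kink, because the vertical component $-\dot w/\lambda$ of $N$ changes sign.
\end{itemize}

\begin{lemma}\label{lem:three}
If a twisted optimal path has three or more straight segments, then it has exactly three. It begins with the first and ends with the third, these two have the same heading, and $t_f\le2P$.
\end{lemma}
\begin{proof}
Let $T_1,T_2,T_3$ be the headings of three consecutive straight segments, and let $v$ and $v+P$ be the maxima of $w$ between them. Suppose that the three headings are distinct. For small $\eta>0$, consider the word
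\[
[0,v+\eta]\,[v-\eta,v+P-\eta]\,[v+P+\eta,t_f].
\]
Its path has a kink, and its horizontal error is $O(\eta)$. Its three straight headings lie on a horizontal circle and are close to $T_1,T_2,T_3$. Three distinct points of a circle are affinely independent. The error can therefore be removed by changing the three straight lengths by amounts $O(\eta)$ that sum to zero. This does not affect the length, cost, or final height, and so contradicts Corollary~\ref{cor:rigid}(a).

Hence two of the headings coincide. Consecutive ones differ by a rotation through $\Delta$, so $T_1=T_3$. By Lemma~\ref{lem:repeat}, the path begins and ends with these two segments. Let their lengths be $\ell_1$ and $\ell_3$. Moving the last segment to the front gives another twisted optimal path, and Corollary~\ref{cor:rigid}(c) gives $\ell_1+\ell_3\le\ell$. Thus $t_f=2P-\ell+\ell_1+\ell_3\le2P$.
\end{proof}

\begin{theorem}\label{thm:two}
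Let $f$ be continuous and nondecreasing. Every twisted optimal path of (F) or (P) lies in a three-dimensional affine subspace. It is either a circular helix of at most one turn, or a periodic path with
\[
t_f\le2P.
\]
\end{theorem}
\begin{proof}
The bound for a helix follows from Lemma~\ref{lem:repeat}. Suppose that a periodic optimal path has $t_f>2P$.

There is a time $t_0\in(0,t_f-2P)$ with $w(t_0)>m$. Otherwise the path would have three straight segments, contrary to Lemma~\ref{lem:three}. We may take $t_0$ not to be a vertex. Lemma~\ref{lem:repeat}, applied to $t_0$ and $t_0+P$, gives
\begin{equation}\label{eq:Delta}
e^{i\Delta}\ne1.
\end{equation}
Shift time so that the first vertex after $t_0$ is at $0$. Then $t_0=-\alpha$ with $0<\alpha<P/2$, and $[-\alpha,2P-\alpha]$ is interior to the path. Put $\delta=P/2-\alpha$.

\emph{Step 1: Four families of equal-cost paths.}
For $(\xi,\eta)$ in the rectangle $Q=[-\alpha,\alpha]\times[-\delta,\delta]$, define
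\begin{align*}
a(\xi)&=[-\alpha,\xi]\,[-\xi,\alpha],\\
b(\eta)&=[\alpha,P/2+\eta]\,[P/2-\eta,P-\alpha].
\end{align*}
Abbreviate $a=a(\xi)$, $a'=a(-\xi)$, $b=b(\eta)$, and $b'=b(-\eta)$. Together, $a$ and $a'$ cover $[-\alpha,\alpha]$ twice, and $b$ and $b'$ cover $[\alpha,P-\alpha]$ twice. Replace the portion $[-\alpha,2P-\alpha]$ of the path by one of
\begin{align*}
X_1&=a\,b\,a'b', & X_2&=b\,a\,b'a',\\
X_3&=a\,b\,b'a', & X_4&=b\,a\,a'b'.
\end{align*}
Let $Z_j:Q\to\mathbb C$ be the resulting horizontal error in the final position. Each $Z_j$ is continuous, and each of its zeros gives an optimal path. That path is twisted, since it retains the arc just before $-\alpha$. The word $X_1$ at $(0,0)$ gives the original path.

\emph{Step 2: There is no other zero.}
The word $a(-\alpha)$ is empty, and $\mathsf A=a(\alpha)$ is $[-\alpha,\alpha]$ taken twice. Likewise, $b(-\delta)$ is empty, and $\mathsf B=b(\delta)$ is $[\alpha,P-\alpha]$ taken twice. On $\partial Q$, every $X_j$ contains $\mathsf A$ or $\mathsf B$, and so has a kink. In the interior of $Q$, the words $X_2$ and $X_4$ begin with a jump from $-\alpha$ to $\alpha$, which is a kink. The word $X_3$ has a kink between $b$ and $b'$. None of these can be a zero, by Corollary~\ref{cor:rigid}(a).

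It remains to consider $X_1$ at an interior point other than the origin. If $\xi\ne0$, the jump inside $a$ is a kink, unless $0$ is a minimum of $w$ and $[-|\xi|,|\xi|]$ is straight. The same holds for $\eta$ and the vertex $P/2$. Only one of these two vertices is a minimum. So if there is no kink, one parameter is zero, and the other only transfers length between two straight segments. Then $Z_1$ equals
\[
2\xi(1-e^{i\Delta})T_\perp(0)\quad\text{or}\quad2\eta(1-e^{i\Delta})T_\perp(P/2),
\]
which is nonzero by \eqref{eq:Delta}.

\emph{Step 3: The zero of $Z_1$ is nondegenerate.}
By \eqref{eq:moment}, $wB-p\times\gamma$ is constant. Choose the origin of space so that its horizontal part vanishes, that is, $i\lambda\gamma_\perp=wB_\perp$. At a vertex, \eqref{eq:p} gives $B_\perp=-(zw/c)T_\perp$ and $\lambda^2-z^2=c^2/w^2$. With $\kappa$ and $\omega$ denoting their limits at the vertex, it follows that
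\[
i\gamma_\perp=-\frac{zw^2}{\lambda c}T_\perp,\qquad \omega=\frac{\kappa\lambda w}{c}.
\]
Consequently,
\begin{equation}\label{eq:vertex}
T_\perp-i\omega\gamma_\perp=gT_\perp,\qquad g=\frac{w^3}{c^2}G(w,\kappa),
\end{equation}
and $g$ is real and nonzero by Lemma~\ref{lem:phase}.

To first order, the parameter $\xi$ inserts length $2\xi$ at time $0$, removes it at time $P$, and rotates the arc in between through $2\xi\omega(0)$. The parameter $\eta$ does the same at $P/2$ and $3P/2$. Since $\omega$ is bounded and has limits at the vertices, the remainder is $o(|\xi|+|\eta|)$. So $Z_1$ is differentiable at the origin, with
\begin{align*}
\tfrac12\partial_\xi Z_1&=T_\perp(0)-T_\perp(P)+i\omega(0)\big(\gamma_\perp(P)-\gamma_\perp(0)\big)\\
&=(1-e^{i\Delta})\,g(0)\,T_\perp(0),\\
\tfrac12\partial_\eta Z_1&=(1-e^{i\Delta})\,g(P/2)\,T_\perp(P/2).
\end{align*}
The arguments of $T_\perp(0)$ and $T_\perp(P/2)$ differ by $\Delta/2$, which is not a multiple of $\pi$. Hence the two derivatives are linearly independent over $\R$. By Step~2, the winding number of $Z_1$ along $\partial Q$ is $\pm1$.

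\emph{Step 4: The boundary identity.}
Table~\ref{tab:words} lists the four words on the sides of $Q$. On each side, $\{X_1,X_2\}=\{X_3,X_4\}$ as unordered pairs. Therefore
\[
Z_1Z_2=Z_3Z_4\quad\text{on }\partial Q.
\]
By Step~2, $Z_3Z_4/Z_2$ is continuous and nonzero on all of $Q$. The winding number of $Z_1$ along $\partial Q$ is thus zero, which contradicts Step~3.
\end{proof}

\begin{table}[htb!]
\centering
\caption{The four words on the sides of $Q$}
\label{tab:words}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Side} & $X_1$ & $X_2$ & $X_3$ & $X_4$\\ \hline
$\xi=\alpha$ & $\mathsf Abb'$ & $b\mathsf Ab'$ & $\mathsf Abb'$ & $b\mathsf Ab'$\\ \hline
$\xi=-\alpha$ & $b\mathsf Ab'$ & $bb'\mathsf A$ & $bb'\mathsf A$ & $b\mathsf Ab'$\\ \hline
$\eta=\delta$ & $a\mathsf Ba'$ & $\mathsf Baa'$ & $a\mathsf Ba'$ & $\mathsf Baa'$\\ \hline
$\eta=-\delta$ & $aa'\mathsf B$ & $a\mathsf Ba'$ & $a\mathsf Ba'$ & $aa'\mathsf B$\\ \hline
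\end{tabular}
\end{table}

\begin{remark}
A periodic optimal path thus has at most four interior vertices, so its curvature has at most five monotone pieces. For $f\equiv1$, the theorem limits a shortest helicoidal arc of \cite{Sussmann} with nonconstant torsion to two periods of that torsion. After rescaling, the theorem also applies to problems without a curvature bound whose minimizers have bounded curvature, such as the clamped elastica problem.
\end{remark}

\subsection{Candidate paths for the weighted cost}

For the weighted cost, $m=e\mu$ and $F(w)=\max(w-m,0)$. In problem (F), $h=e$. A \emph{degenerate} path of a given type is one in which some segments have zero length. The last case of the next lemma corresponds to the main case of \cite{KDMC}. A proof is included because $h$ is unrestricted in (P).

\begin{lemma}\label{lem:wflat}
If an optimal path for the weighted cost has $c=0$, then some optimal path is of type $CSCSC$, possibly degenerate. If moreover $e>0$, the given path is planar.
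\end{lemma}
\begin{proof}
\emph{Case 1: $p=0$.} The bivector $T\wedge W$ is a nonzero constant. So the path is planar, and its heading angle $\theta$ increases from $0$ to $\Theta$. Let $\rho$ be the image under $\theta$ of the measure $(1-\kappa)\,dt$. With $T$ regarded as a function of $\theta$,
\[
t_f=\Theta+\int d\rho,\qquad x_f-x_i=\int_0^\Theta T\,d\theta+\int T\,d\rho.
\]
Every point in the convex hull of a circular arc lies on a chord of that arc. Hence $\rho$ can be replaced by at most two atoms without changing either identity. This gives a $CSCSC$ path of equal length and cost.

\emph{Case 2: $h>\lambda>0$.} Here $w>m$ throughout, and the path is a circular arc.

\emph{Case 3: $h=\lambda>0$.} On each component of $\{T\ne p/\lambda\}$ we have $w>m$, so the path is a circular arc there. Components that contain neither end of the path are full circles. These can be removed and added as extra revolutions to the first turn, which gives a $CSC$ path.

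On $\{w<m\}$ we have $T=p/\lambda$ and $\dot W=0$. This set is therefore open and closed, and it is empty because the path is not straight. If $e>0$, then $W$ never vanishes, so the path is planar and turns in one sense.

\emph{Case 4: $|h|<\lambda$.} The path is planar. Measure its heading angle $\theta$ from $-p$, and write $W=\beta\nu$, where $\nu$ is the left normal. Then
\[
\dot\beta=-\lambda\sin\theta,\qquad F(|\beta|)=h+\lambda\cos\theta.
\]
Define $\theta_0\in(0,\pi)$ by $\cos\theta_0=-h/\lambda$. The path turns alternately left and right between the headings $\pm\theta_0$. Consecutive turns are separated by straight segments of length $2m/\sqrt{\lambda^2-h^2}$.

Any planar optimal path can reverse its sense of turning at no more than two headings. Indeed, by Lemma~\ref{lem:flat}, a reversal requires $W=0$ at that heading. Then $p\ne0$, and the heading solves $p\cdot T=h$ with $p$ in the plane.

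Suppose that two points interior to turns were a full left-right cycle apart. Reversing $T$ between them, as in Lemma~\ref{lem:repeat}, would give a planar optimal path that reverses its sense of turning at three headings. So no such points exist. This excludes six consecutive segments if $m>0$, and four consecutive turns if $m=0$. The path is therefore a possibly degenerate $CSCSC$ path, or an $SCSCS$ path. In the latter, the end segments have the same heading and can be merged.
\end{proof}

For $c>0$, let $H$ denote an arc with
\begin{equation}\label{eq:H}
\kappa=1,\qquad \tau=-\frac c{w^2},\qquad \ddot w=h+m-w+\frac{c^2}{w^3}.
\end{equation}
Eliminating $w$ gives Sussmann's torsion equation \cite{Sussmann},
\[
\ddot\tau=\frac{3\dot\tau^2}{2\tau}-2\tau^3+2\tau-\zeta\tau\sqrt{|\tau|},\qquad \zeta=\frac{2(h+m)}{\sqrt c}.
\]
Thus $H$ is a helicoidal arc.

\begin{lemma}\label{lem:wtwist}
A twisted optimal path for the weighted cost is an alternating concatenation of $H$ and $S$ segments. Each interior $S$ segment has length
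\begin{equation}\label{eq:ell}
\ell=\frac{2\sqrt{m^2(\lambda^2-h^2)-c^2}}{\lambda^2-h^2}.
\end{equation}
\end{lemma}
\begin{proof}
On a periodic path, $\kappa=F'(w)\in\{0,1\}$ almost everywhere, and \eqref{eq:acc} becomes \eqref{eq:H} where $\kappa=1$. On a straight segment, $W$ moves at speed $\sqrt{\lambda^2-h^2}$ along a line at distance $c/\sqrt{\lambda^2-h^2}$ from the origin. The time it spends in the disc $w\le m$ is \eqref{eq:ell}.

It remains to exclude a helix with $0<\kappa<1$. Let $\sigma$ be arc length along its curve of headings, so that $dt=d\sigma/\kappa$. Choose a nonzero step function $\chi$ that vanishes on an initial interval and satisfies $\int\chi\,d\sigma=0$ and $\int\chi T\,d\sigma=0$. Traverse the same headings with $dt=(1/\kappa+\varepsilon\chi)\,d\sigma$ for small $\varepsilon>0$. The end configurations, length, and total turning are unchanged, so the new path is twisted and optimal. Its curvature is nonconstant with values in $(0,1)$. It is therefore neither a helix nor a periodic path, which contradicts Lemma~\ref{lem:phase}.
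\end{proof}

\begin{theorem}\label{thm:five}
Let $n\ge2$ and $\mu>0$. For the weighted cost, each of (F) and (P) has an optimal path with at most five segments, at most two of them straight. This path is either a possibly degenerate $CSCSC$ path or one of the eight twisted paths in Table~\ref{tab:paths}. Every twisted optimal path appears in the table or is an $SHSHS$ path whose end segments have the same heading. In an optimal $HSHSH$ path, the two outer turns together are no longer than the middle turn.
\end{theorem}

\begin{table}[htb!]
\centering
\caption{Twisted candidate paths for the weighted cost}
\label{tab:paths}
\begin{tabular}{|c|c|}
\hline
\textbf{Segments} & \textbf{Types}\\ \hline
1 & $H$\\ \hline
2 & $HS$, $SH$\\ \hline
3 & $HSH$, $SHS$\\ \hline
4 & $HSHS$, $SHSH$\\ \hline
5 & $HSHSH$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
An optimal path exists since $f$ is convex. If it is neither straight nor twisted, Lemma~\ref{lem:wflat} applies. If it is twisted, Lemmas~\ref{lem:three} and \ref{lem:wtwist} give the listed types. Merging the end segments of an $SHSHS$ path gives an $SHSH$ path.

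For an $HSHSH$ path with turns of lengths $\phi_1,\phi_2,\phi_3$, we have $P=\phi_2+\ell$. Theorem~\ref{thm:two} then gives $\phi_1+\phi_3\le\phi_2$.
\end{proof}

\begin{corollary}\label{cor:pareto}
Every admissible path in $\R^n$ can be replaced by a possibly degenerate $CSCSC$ or $HSHSH$ path with the same end configurations, the same length, and no larger total turning.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:five} to (P) with the length of the given path.
\end{proof}

\begin{corollary}\label{cor:nocsc}
For the weighted cost with free length, every optimal path between non-coplanar configurations is twisted and contains no circular arc.
\end{corollary}
\begin{proof}
Such a path is not planar. If $c=0$, Lemmas~\ref{lem:flat} and \ref{lem:wflat} give $h=\lambda>0$ and $e=0$, which contradicts $h=e$. Hence $c>0$, and the torsion never vanishes.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:pareto}, the same candidates suffice for shortest paths under a budget on total turning. They also suffice, in the frame of the air, under a uniform wind or with a moving target, since the final configuration then depends only on $t_f$. For $e=h=1$ and $c\to0$, the length \eqref{eq:ell} tends to the planar value $2\mu/\sqrt{\lambda^2-1}$ found in \cite{KDMC}.
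\end{remark}

\section{Results}

Two examples show that the numbers five and two cannot be lowered. The first is the U-turn $x_f=x_i$, $T_f=-T_i$, which was computed in the plane for $\mu=1$ in \cite{KDMC}.

\begin{proposition}\label{prop:uturn}
Consider the weighted cost with free length, $n\ge3$, and $\mu>0$. Every optimal U-turn is a planar $CSCSC$ path with five segments of positive length. For all non-coplanar configurations sufficiently close to the U-turn, every optimal path is an $HSHSH$ path with five segments of positive length.
\end{proposition}
\begin{proof}
\emph{Step 1: End values.} Since $x_f=x_i$, integrating \eqref{eq:moment} gives $W(t_f)=-W(0)$. So $z$ has equal values at the two ends by \eqref{eq:adj}. These values are also opposite, and hence zero. Moreover, $\int z\,dt=0$. If $e=0$, then $z=-w$, which forces $w\equiv z\equiv0$ and $p=0$. We may therefore take $e=h=1$. Then $w=1+\mu$ at both ends, so the path begins and ends with a turn.

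\emph{Step 2: The path is planar.} Suppose that $c>0$. A helix has $z<0$, so the path is periodic. From $\dot w=-p\cdot N$ we get $\dot w(t_f)=-\dot w(0)$, and hence $w(t_f-t)=w(t)$. Normalize $\psi(t_f/2)=0$. Then $\psi$ is nondecreasing and odd about $t_f/2$, and its total increase is an odd multiple of $\pi$.

If the increase is $\pi$, then $\int|T_\perp|\cos\psi\,dt>0$, contrary to $x_f=x_i$. If it is at least $3\pi$, then $\psi=\pm\pi$ at two symmetric interior times. The headings at these times coincide, contrary to Lemma~\ref{lem:repeat}. So $c=0$, and the path is planar by Lemma~\ref{lem:wflat}.

\emph{Step 3: The path has five segments.} A planar U-turn that turns in one sense has $\Theta\ge3\pi$, since $\Theta=\pi$ would give a nonzero displacement. The $CCC$ U-turn with angles $\pi/3$, $5\pi/3$, $\pi/3$ has $t_f=\Theta=7\pi/3$ and costs less. So an optimal U-turn reverses its sense of turning, and falls under Case~4 of Lemma~\ref{lem:wflat}. Since $\beta(t_f)=\beta(0)$, the number of reversals is even. Each reversal occupies a straight segment of positive length, and six segments are excluded. The type is therefore $CSCSC$.

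\emph{Step 4: Nearby configurations.} Let $J_*$ be the optimal cost of the U-turn. Let $\gamma_k$ be optimal paths for non-coplanar configurations that converge to it. Dilating an optimal U-turn by $1+\varepsilon$ about $x_i$ preserves its end configurations and makes its curvature at most $1/(1+\varepsilon)$. Adding a cubic polynomial with coefficients tending to zero, and reparameterizing, then gives an admissible path for the $k$th configurations when $k$ is large. Hence $\limsup J(\gamma_k)\le J_*$.

Along a subsequence, the lengths converge, $\gamma_k$ converges in $C^1$ to an admissible U-turn $\gamma$, and $\kappa_k$ converges weak-$*$ to some $\bar\kappa\ge\kappa$. Then
\[
J_*\le J(\gamma)\le t_f+\mu\int\bar\kappa\,dt\le J_*.
\]
So $\gamma$ is optimal and $\bar\kappa=\kappa$. The averages of $\kappa_k$ over the five segments of $\gamma$ thus tend to $1,0,1,0,1$. By Corollary~\ref{cor:nocsc} and Theorem~\ref{thm:five}, $\gamma_k$ is of type $HSHSH$ for large $k$. As the sequence was arbitrary, the claim follows.
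\end{proof}

Subpaths of optimal paths are optimal, so all eight types in Table~\ref{tab:paths} occur for every $\mu>0$ and $n\ge3$.

The optimal U-turn can also be given in closed form. In the notation of Case~4, and up to reflection, its heading passes from $\pi/2$ through $\theta_0$ and $-\theta_0$ to $-\pi/2$. The condition $\int\cos\theta\,dt=0$, with $\ell=-2\mu\cot\theta_0$, yields
\[
\sin\theta_0=\frac{1+\sqrt{1+16\mu(1+\mu)}}{4(1+\mu)},\qquad \frac\pi2<\theta_0<\pi.
\]
For $\mu=1$, the turns are $32.53^\circ$, $245.07^\circ$, and $32.53^\circ$, and $\ell\approx1.28$. This is the planar path reported in \cite{KDMC}, which is therefore optimal in every dimension.

\begin{proposition}\label{prop:sharp}
For $f(k)=k^2/2$ and $n\ge3$, problem (P) has twisted periodic optimal paths with $t_f/P$ arbitrarily close to two.
\end{proposition}
\begin{proof}
Let $p=(0,0,1)$, and let $T$ solve the spherical pendulum equation
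\[
\ddot T+\Lambda T=-p,\qquad \Lambda=|\dot T|^2-p\cdot T,
\]
with $T(0)=(\varepsilon,0,-\sqrt{1-\varepsilon^2})$ and $\dot T(0)=(0,\varepsilon/2,0)$. Conservation of $p\cdot T+|\dot T|^2/2$ gives $\kappa=O(\varepsilon)$ and $\Lambda=1+O(\varepsilon^2)$. Equations \eqref{eq:adj} and \eqref{eq:control} hold with $e=1$ and $W=\dot T$, and $c=\varepsilon^2/2>0$.

As $\varepsilon\to0$, $T_\perp/\varepsilon$ tends to $(\cos t,\frac12\sin t)$ in $C^2$ on bounded intervals. So $w^2/\varepsilon^2$ tends to $\sin^2t+\frac14\cos^2t$ in $C^1$, and $P\to\pi$.

Fix $t_f<2\pi$, and let $T+\varphi$ be the heading of a competitor. Then $\varphi$ vanishes at both ends, $\int\varphi\,dt=0$, and $2T\cdot\varphi=-|\varphi|^2$. Integration by parts and Wirtinger's inequality give
\begin{align*}
\int\big(|\dot T+\dot\varphi|^2-|\dot T|^2\big)dt&=\int\big(|\dot\varphi|^2-\Lambda|\varphi|^2\big)dt\\
&\ge\Big(\frac{4\pi^2}{t_f^2}-\max\Lambda\Big)\int|\varphi|^2dt.
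\end{align*}
This is nonnegative for small $\varepsilon$, so the path is optimal. Finally, $t_f/P\to t_f/\pi$, which can be taken arbitrarily close to two.
\end{proof}

\section{Conclusion}

The weighted Markov-Dubins problem has an optimal path of at most five segments in every dimension, with free or prescribed length. For free length and non-coplanar configurations, the turns are helicoidal, and all five segments can be needed for any positive weight. For every cost allowed in (F) or (P), a twisted optimal path spans at most one turn of a helix or two periods of its extremal, and no smaller constant holds for the whole class. These results identify the candidate paths. Selecting the optimal candidate for given configurations still requires solving the boundary equations, and that synthesis problem is not addressed here.

\end{document}
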